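\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\tV}{\widetilde V}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ecov}{\epsilon_{\rm cov}}

\title{A Short Proof of Rate-Optimal Policy Optimization\\
for Linear Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
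\maketitle

\begin{abstract}
Sherman, Cohen, Koren and Mansour showed that efficient policy optimization
attains $\widetilde O(\sqrt K)$ regret over $K$ episodes of a linear Markov
decision process, both for adversarial losses with full information and for
stochastic losses with bandit feedback. We give a short proof, with a bound
smaller than the one they state. We delete the warmup from their algorithm and
change one formula: the least squares estimate is shifted by a constant and
multiplied by a factor that decreases with its uncertainty. One scalar
calculation then shows that the estimate is bounded, nearly optimistic and
accurate. No exploration bonus, policy reset or auxiliary MDP is needed.
\end{abstract}

\section{Introduction}

Policy optimization (PO) methods alternate between evaluating a policy and moving
it a small step toward better actions. With the softmax natural policy gradient
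\citep{kakade2001}, the step is an exponential weights update at every state, which
is what allows these methods to handle adversarial losses
\citep{cai2020,shani2020}.

For linear MDPs \citep{jin2020}, the optimal dependence on the number of episodes
$K$ was first obtained with PO by \citet{sherman2024}. With dimension $d$, horizon
$H$, $A$ actions and $L:=\log(dHK/\delta)$, their Theorem~1 states that with
probability $1-4\delta$,
\begin{equation}\label{eq:target}
  \Reg=O\big(d^2H^{7/2}L^4\sqrt{K\log A}\big),
\end{equation}
provided that $K\ge H^5d^4L^8$, $H\ge3$ and $\log A\le K$. Their proof rests on a
reward-free exploration algorithm of \citet{wagenmaker2022}. The simplest later
proof we know is that of \citet{cassel2024}, who replace this warmup by a sigmoid
contraction of the features. They keep an additive bonus, reset the policy in every
epoch, and analyze the regret through an auxiliary contracted MDP.

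Both proofs use a bonus to make the value estimates optimistic, and then a second
mechanism, with its own analysis, to keep them bounded. We show that one
multiplicative factor does both jobs.

\subsection{Summary of contributions}

We prove that an efficient PO algorithm (Algorithm~\ref{alg:main}) has regret
\[
  O\big(d^2H^{5/2}L^2\sqrt K+H^2\sqrt{K\log A}\big)
\]
with probability $1-2\delta$, for all $K$, $H$ and $A$, in both settings of
\citet{sherman2024}:
\begin{itemize}
\item adversarial linear losses with full information;
\item stochastic linear losses with bandit feedback.
\end{itemize}
This implies \eqref{eq:target}. Beyond elementary inequalities, the proof uses two
textbook facts: the self-normalized martingale bound and the regret bound of
exponential weights.

Algorithm~\ref{alg:main} has the same regression, epoch schedule, policy update and
step size as the original algorithm, but a different action-value estimate. Some
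change is necessary. The original proof adds the \emph{number} of warmup episodes to
the regret, although each of them can cost order $H$. In
Appendix~\ref{app:original} we use the same lemmas to show that the original
algorithm, with its original parameters, satisfies \eqref{eq:target} over the
episodes after the warmup. We also give an example in which it violates
\eqref{eq:target}, by almost a factor $H$, when the warmup is counted. This does not
affect its $\sqrt K$ rate, and our main proof does not use that appendix.

\subsection{Overview of techniques}

The obstacle, identified by \citet{sherman2024}, is the following. The regression
targets depend on the data through the policy, so the regression error must be
controlled uniformly over the policies that may arise. These are softmaxes of sums
of up to $K$ action-value estimates. Clipping the estimates keeps them bounded, but
a sum of clipped linear functions need not have a short description.

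We add $2$ to every loss, which does not change the regret. Then the Bellman backup
$T$ of any nonnegative value function satisfies $T\ge1$. Fix a state-action pair,
let $z$ be the least squares estimate of $T$, and let
$x=\gamma\|\phi\|^2_{\Lambda^{-1}}$ be its squared uncertainty, scaled by
$\gamma\approx\sqrt K$. The usual confidence bound becomes
\[
  |z-T|\le2\sqrt{\epsilon x}\le x+\epsilon,\qquad \epsilon\approx1/\sqrt K .
\]
Our estimate is
\[
  \tQ=(1-x)_+\,z .
\]
For $x<1$, the factor lowers the estimate by about $xT$. Since $T\ge1$, this cancels
the error up to $\epsilon$, so no bonus is needed. For $x\ge1$ the estimate is zero,
so no clipping is needed. In both cases we underestimate $T$ by at most
$\epsilon+O(H)x$.

The matrix in $x$ is refreshed only when its determinant doubles. Between refreshes
all estimates share the same factor, so their sum has the same form as one of them,
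and the obstacle disappears. Since $x$ is quadratic in $\phi$, its sum over an epoch
is a trace, which the doubling rule bounds directly. A separate elliptical potential
lemma is therefore not needed either.

\subsection{Additional related work}

\paragraph{Linear MDPs with adversarial costs.}
\citet{zhong2023} obtained $\widetilde O(K^{3/4})$ regret with full information. The
work closest to ours is \citet{cassel2024}, from which we take the idea of
multiplying the estimate by an uncertainty-dependent factor that is frozen within
epochs. Their bound is
$\widetilde O(d^{3/2}H^2\sqrt K+\sqrt{dH^5K\log A})$. Its first term is smaller than
ours by $\sqrt{dH}$, and we do not claim the best known rate. Efficient $\sqrt K$
regret is now known even for adversarial losses with bandit feedback
\citep{liu2026,kulkarni2026,levy2026}. That harder problem is solved with
considerably more machinery: approximate separation oracles, resampling with
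artificial delays, and block estimates under policy drift, respectively.

\paragraph{Optimism by shrinking.}
Giving uncertain state-action pairs the best possible value goes back to R-max
\citep{brafman2002}. In linear MDPs, \citet{zanette2020} interpolate between a linear
estimate and an optimistic default, and \citet{moulin2025} combine bonuses with
artificial transitions to a state of maximal reward. \citet{levy2026} obtain optimism
without a bonus by discounting sampled returns, which absorbs a relative bias of
their estimator. The step we have not seen elsewhere is the use of a loss shift to
let a quadratic shrinking factor absorb the additive least squares error.

\paragraph{Standard tools.}
The uniform convergence method is due to \citet{jin2020}. The determinant schedule is
due to \citet{abbasi2011}, and \citet{sherman2024} used it to keep the policy class
small. The regret decomposition is that of \citet{cai2020} and \citet{shani2020}.
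Quadratic uncertainty terms appear in \citet{luo2021}, and bounding a trace by a
determinant ratio is a familiar device \citep[e.g.,][]{agarwal2020}.

\section{Preliminaries}

\paragraph{Episodic MDPs.}
There is a measurable state space $\cS$, a set $\cA$ of $A<\infty$ actions, a horizon
$H$, an initial state $s_1$ and unknown transition kernels $P_h$. A policy $\pi$
specifies a distribution $\pi_h(\cdot|s)$ on $\cA$ for each step and state. For
$V\colon\cS\to\R$ we write $P_hV(s,a):=\E_{s'\sim P_h(\cdot|s,a)}V(s')$. Step $H$
leads to a terminal state, where every function $V$ is taken to be zero.

\paragraph{Episodic linear MDPs.}
Let $\ell_h^k$ be the mean loss function at step $h$ of episode $k$.

\begin{definition}[Linear MDP]
The learner knows a map $\phi\colon\cS\times\cA\to\R^d$ with $\|\phi(s,a)\|\le1$. For
every bounded measurable $V$ and all $h,k$,
\[
  P_hV=\phi^\top\psi_h(V),\qquad \ell_h^k=\phi^\top g_h^k,
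\]
where $\psi_h(V)$ is the integral of $V$ against an unknown $\R^d$-valued measure.
Moreover, $\|\psi_h(V)\|\le\sqrt d\,\|V\|_\infty$, $\|g_h^k\|\le\sqrt d$ and
$|\ell_h^k|\le1$.
\end{definition}

\paragraph{Problem setup.}
In episode $k\in[K]$ the learner picks a policy $\pi^k$, runs it, and sees the
trajectory $(s_h^k,a_h^k)_{h\in[H]}$. One of the following holds.

\begin{assumption}[Adversarial losses, full information]\label{as:adv}
The vectors $g_h^k$ are arbitrary and fixed in advance. The learner sees
$g_1^k,\dots,g_H^k$ by the end of episode $k$.
\end{assumption}

\begin{assumption}[Stochastic losses, bandit feedback]\label{as:sto}
We have $g_h^k=g_h$ for all $k$. The learner sees only $l_h^k\in[-1,1]$, whose mean
given the history up to and including $(s_h^k,a_h^k)$ is
$\phi(s_h^k,a_h^k)^\top g_h$.
\end{assumption}

\paragraph{Occupancy measures and learning objective.}
Let $\mu_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$, and let
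$V^{k,\pi}:=\sum_h\E_{\mu_h^\pi}\ell_h^k$. With $\pi^\star$ minimizing
$\sum_kV^{k,\pi}$,
\[
  \Reg:=\sum_{k=1}^K\big(V^{k,\pi^k}-V^{k,\pi^\star}\big).
\]
We abbreviate $\mu_h^k:=\mu_h^{\pi^k}$ and $\mu_h^\star:=\mu_h^{\pi^\star}$.

\paragraph{Additional notation.}
We write $\|v\|_M:=\sqrt{v^\top Mv}$, $(t)_+:=\max\{t,0\}$ and
$\phi_h^k:=\phi(s_h^k,a_h^k)$. Inequalities between functions are pointwise, and
$O(\cdot)$ hides only absolute constants. Throughout, $\delta\in(0,1/3]$, so that
$L\ge1$. For larger $\delta$ the claim \eqref{eq:target} is vacuous.

\section{Algorithm and Main Result}

Let $\Lambda_{k,h}:=I+\sum_{i<k}\phi_h^i(\phi_h^i)^\top$. Given $V\colon\cS\to\R$, we
estimate $\ell_h^k+P_hV$ by $\phi^\top w_h^k[V]$, where
\[
  w_h^k[V]:=
  \begin{cases}
    g_h^k+\Lambda_{k,h}^{-1}\sum_{i<k}\phi_h^i\,V(s_{h+1}^i)
      &\text{under Assumption~\ref{as:adv}},\\[3pt]
    \Lambda_{k,h}^{-1}\sum_{i<k}\phi_h^i\,\big(l_h^i+V(s_{h+1}^i)\big)
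      &\text{under Assumption~\ref{as:sto}}.
  \end{cases}
\]
Algorithm~\ref{alg:main} shifts and shrinks this estimate and passes it to
exponential weights.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:main} with $\gamma=d\sqrt{HK}$ and
$\eta=\sqrt{\log A}/(H\sqrt K)$, under Assumption~\ref{as:adv} or
Assumption~\ref{as:sto}. For every $\delta\in(0,1/3]$, with probability at least
$1-2\delta$,
\[
  \Reg=O\Big(d^2H^{5/2}\sqrt K\,\log^2\frac{dHK}{\delta}+H^2\sqrt{K\log A}\Big).
\]
\end{theorem}

For $A\ge2$ both terms are dominated by \eqref{eq:target}, and for $A=1$ the regret
is zero.

\begin{algorithm}[ht]
\caption{PO with shrunken estimates}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{input:} $\eta,\gamma$.
\STATE For all $h$, let $\pi_h^1$ be uniform and $\hL_{0,h}=I$.
\FOR{$k=1,\dots,K$}
  \STATE Run $\pi^k$, observe the feedback, and set $\tV_{H+1}^k\equiv0$.
  \FOR{$h=H,\dots,1$}
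    \STATE $\hL_{k,h}=\Lambda_{k,h}$ if $\det\Lambda_{k,h}\ge2\det\hL_{k-1,h}$,
           and $\hL_{k,h}=\hL_{k-1,h}$ otherwise.
    \STATE Define
    \begin{align*}
      u_h^k(s,a)&=\phi(s,a)^\top\hL_{k,h}^{-1}\,\phi(s,a),\\
      \tQ_h^k(s,a)&=\big(1-\gamma u_h^k(s,a)\big)_+
                    \big(2+\phi(s,a)^\top w_h^k[\tV_{h+1}^k]\big),\\
      \tV_h^k(s)&=\big\langle\pi_h^k(\cdot|s),\tQ_h^k(s,\cdot)\big\rangle,\\
      \pi_h^{k+1}(a|s)&\propto\pi_h^k(a|s)\exp\big(-\eta\tQ_h^k(s,a)\big).
    \end{align*}
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The epoch schedule}

An \emph{epoch} of step $h$ is a maximal interval of episodes on which $\hL_{k,h}$ is
constant. Note that $I\preceq\hL_{k,h}\preceq\Lambda_{k,h}\preceq KI$, so
$0\le u_h^k\le1$. Also, $u_h^k$ is determined before episode $k$.

\begin{lemma}\label{lem:epochs}
Each step has at most $J:=1+\lfloor d\log_2K\rfloor$ epochs. With probability at
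least $1-\delta$,
\[
  \sum_{k,h}\E_{\mu_h^k}u_h^k\le H\big(4J+2\log(1/\delta)\big)=O(dHL).
\]
\end{lemma}

\begin{proof}
The determinant of $\hL_{k,h}$ lies in $[1,K^d]$ and at least doubles at each change,
which gives the first claim. Let $\{m,\dots,n\}$ be an epoch, with matrix
$\hL=\Lambda_{m,h}$, and put
$X:=\hL^{-1/2}(\Lambda_{n,h}-\hL)\hL^{-1/2}\succeq0$. Then
\[
  1+\sum_{k=m}^{n-1}u_h^k(s_h^k,a_h^k)=1+\operatorname{tr}X\le\det(I+X)
  =\frac{\det\Lambda_{n,h}}{\det\hL}<2 .
\]
Including episode $n$, the sum of $u_h^k(s_h^k,a_h^k)$ over the epoch is at most $2$.
So the variables $Y_k:=\frac1H\sum_hu_h^k(s_h^k,a_h^k)\in[0,1]$ satisfy
$\sum_kY_k\le2J$.

Given the earlier episodes, $Y_k$ has mean
$\bar Y_k=\frac1H\sum_h\E_{\mu_h^k}u_h^k$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the
conditional mean of $e^{-Y_k}$ is at most $e^{-\bar Y_k/2}$. Hence
$\E\exp\sum_k(\bar Y_k/2-Y_k)\le1$. By Markov's inequality,
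$\sum_k\bar Y_k\le2\sum_kY_k+2\log(1/\delta)$ with probability at least $1-\delta$.
\end{proof}

The factor $(1-\gamma u_h^k)_+$ is constant within an epoch. Consequently, every
linear combination of $\tQ_h^1,\dots,\tQ_h^K$ has the form
\begin{equation}\label{eq:form}
  \sum_{j=1}^J\big(1-\phi^\top M_j\phi\big)_+\big(c_j+\phi^\top v_j\big),
  \qquad M_j\succeq0,\quad c_j\in\R,\quad v_j\in\R^d .
\end{equation}
Each $\pi_h^k$ is therefore stored in $O(Jd^2)$ numbers. All functions are evaluated
only at observed states, so the running time is polynomial in $d,H,K,A$.

\section{Proof of Main Theorem}

We begin with uniform concentration. Call a class $\cF$ of functions on
$\cS\times\cA$ \emph{$(p,R)$-Lipschitz} if $\cF=\{f_\theta:\theta\in\Theta\}$ with
$\Theta\subseteq[-R,R]^p$ and
$\|f_\theta-f_{\theta'}\|_\infty\le R\|\theta-\theta'\|_\infty$. Let
$\pi_f(a|s)\propto e^{f(s,a)}$, and define
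\[
  \cV(\cF):=\big\{\,s\mapsto\langle\pi_f(\cdot|s),q(s,\cdot)\rangle\ :\
  f,q\in\cF,\ \|q\|_\infty\le4H\,\big\}.
\]

\begin{lemma}\label{lem:conc}
Fix $h$ and a $(p,R)$-Lipschitz class $\cF$ with $p\ge d$ and $R\ge1$. Let
$\beta:=60H\sqrt{p\iota}$, where $\iota:=\log(RHK/\delta)$. With probability at least
$1-\delta/H$, for all $k$ and all $V\in\cV(\cF)$,
\[
  \big|\phi^\top w_h^k[V]-\ell_h^k-P_hV\big|\le\beta\,\|\phi\|_{\Lambda_{k,h}^{-1}} .
\]
\end{lemma}

\begin{proof}
In the adversarial case put $y_i:=V(s_{h+1}^i)$ and $v:=\psi_h(V)$. In the stochastic
case add $l_h^i$ to $y_i$ and $g_h$ to $v$. Either way $|y_i|\le5H$ and
$\|v\|\le5H\sqrt d$. Given the history through $(s_h^i,a_h^i)$, the variable
$\xi_i(V):=y_i-v^\top\phi_h^i$ has mean zero, so it is $5H$-sub-Gaussian by
Hoeffding's lemma. The error to be bounded equals
\[
  \phi^\top\Lambda_{k,h}^{-1}\big(S_k(V)-v\big),
  \qquad S_k(V):=\sum_{i<k}\phi_h^i\,\xi_i(V).
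\]
By Cauchy--Schwarz, it suffices to show that
$\|S_k(V)\|_{\Lambda_{k,h}^{-1}}\le55H\sqrt{p\iota}$.

Cut $[-R,R]^{2p}$ into $N\le(3R^2K)^{2p}\le e^{4p\iota}$ cubes of side at most
$1/(RK)$. From each cube that contains the parameters of a member of $\cV(\cF)$,
choose one such member $V'$. Apply Lemma~\ref{lem:selfnorm} to each $V'$ with failure
probability $\delta/(HN)$. With probability at least $1-\delta/H$, for all $k$ and
all chosen $V'$,
\[
  \|S_k(V')\|_{\Lambda_{k,h}^{-1}}
  \le5H\sqrt{d\log K+2\log(HN/\delta)}\le17H\sqrt{p\iota}.
\]
Now let $V$ be given by $(f,q)$, and let $V'$, given by $(f',q')$, be the member chosen
from its cube. Then $\|f-f'\|_\infty$ and $\|q-q'\|_\infty$ are at most $1/K$. Thus
$\pi_f\ge e^{-2/K}\pi_{f'}\ge(1-2/K)\pi_{f'}$, so the two policies are within $4/K$ in
$\ell_1$ at every state. It follows that $\|V-V'\|_\infty\le17H/K$ and
$|\xi_i(V)-\xi_i(V')|\le34H/K$. Hence
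$\|S_k(V)-S_k(V')\|_{\Lambda_{k,h}^{-1}}\le34H$, which completes the proof.
\end{proof}

For the rest of this section, $\cF$ is the class of functions \eqref{eq:form} in which
all entries of $M_j,c_j,v_j$ lie in $[-B,B]$, where $B:=6dHK^2$. In each term the first
factor lies in $[0,1]$ and the second has absolute value at most $2dB$. If every
parameter moves by at most $t$, these factors move by at most $dt$ and $2dt$. So $\cF$
is $(p,R)$-Lipschitz with $p=J(d^2+d+1)$ and $R=4Jd^2B$, and Lemma~\ref{lem:conc}
holds with $\beta=O(d^{3/2}HL)$. Define
\[
  \epsilon:=\frac{\beta^2}{4\gamma}=O\Big(\frac{d^2H^{3/2}L^2}{\sqrt K}\Big),
  \qquad
  \Delta_h^k:=2+\ell_h^k+P_h\tV_{h+1}^k-\tQ_h^k .
\]
The next lemma is the main step.

\begin{lemma}[The good event]\label{lem:good}
Suppose that $\eta\le1$ and $\epsilon\le1/4$. With probability at least $1-\delta$,
for all $k$ and $h$,
\[
  0\le\tQ_h^k\le4(H-h+1)
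  \qquad\text{and}\qquad
  -\epsilon\le\Delta_h^k\le\epsilon+4H\gamma\,u_h^k .
\]
\end{lemma}

\begin{proof}
Assume that the conclusion of Lemma~\ref{lem:conc} holds for every $h$. We use
backward induction on $h$. The hypothesis is that for all $k$, the function
$\tV_{h+1}^k$ belongs to $\cV(\cF)$ and takes values in $[0,4(H-h)]$. It holds for
$h=H$ because $0\in\cF$.

Fix $k,s,a$, omit the argument $(s,a)$, and write
\[
  T:=2+\ell_h^k+P_h\tV_{h+1}^k,\qquad
  z:=2+\phi^\top w_h^k[\tV_{h+1}^k],\qquad
  x:=\gamma u_h^k .
\]
The hypothesis, Lemma~\ref{lem:conc} and $\hL_{k,h}\preceq\Lambda_{k,h}$ give
\[
  1\le T\le4(H-h)+3,\qquad
  |z-T|\le\beta\sqrt{u_h^k}=2\sqrt{\epsilon x}\le x+\epsilon .
\]
If $x\ge1$, then $\tQ_h^k=0$ and $\Delta_h^k=T\in[0,4Hx]$. If $x<1$, then
$z\ge T-2\sqrt\epsilon\ge0$, so $\tQ_h^k\ge0$. In this case
$\Delta_h^k=xT+(1-x)(T-z)$, and therefore
\[
  -\epsilon\le x(T-1)-\epsilon\le\Delta_h^k\le x(T+1)+\epsilon\le4Hx+\epsilon .
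\]
In both cases $\tQ_h^k=T-\Delta_h^k\le T+\epsilon\le4(H-h+1)$. This proves both claims
at step $h$.

It remains to check that $\tV_h^k\in\cV(\cF)$. We have $\pi_h^k=\pi_f$ with
$f=-\eta\sum_{i<k}\tQ_h^i$. The hypothesis gives
$\|w_h^i[\tV_{h+1}^i]\|\le\sqrt d+5HK\le B/K$ for all $i$. So $f$ and $\tQ_h^k$ have
the form \eqref{eq:form} with $M_j\preceq\gamma I$, $|c_j|\le2K$ and $\|v_j\|\le B$.
Both therefore lie in $\cF$, and $\|\tQ_h^k\|_\infty\le4H$, as required.
\end{proof}

\begin{lemma}[Regret decomposition]\label{lem:decomp}
We have
\[
  \Reg=
  \underbrace{\sum_{k,h}\E_{\mu_h^k}\Delta_h^k}_{\rm Bias}
  +\underbrace{\sum_{k,h}\E_{\mu_h^\star}
     \big[\tV_h^k(s)-\tQ_h^k(s,a)\big]}_{\rm OMD}
  +\underbrace{\sum_{k,h}\E_{\mu_h^\star}\big[-\Delta_h^k\big]}_{\rm Optimism}.
\]
\end{lemma}

\begin{proof}
For any policy $\pi$, we have
$\sum_h\E_{\mu_h^\pi}P_h\tV_{h+1}^k=\sum_h\E_{\mu_h^\pi}\tV_h^k-\tV_1^k(s_1)$. Hence
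\[
  \sum_h\E_{\mu_h^\pi}\Delta_h^k
  =2H+V^{k,\pi}-\tV_1^k(s_1)+\sum_h\E_{\mu_h^\pi}\big[\tV_h^k(s)-\tQ_h^k(s,a)\big].
\]
The last sum vanishes for $\pi=\pi^k$. Subtract the identity for $\pi^\star$ from the
one for $\pi^k$, and sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $A\ge2$. The regret never exceeds $2HK$. This is at most $8HK\epsilon$ if
$\epsilon>1/4$, and at most $2H^2\sqrt{K\log A}$ if $\eta>1$, and the theorem follows in
either case. So assume $\epsilon\le1/4$ and $\eta\le1$. The events of
Lemmas~\ref{lem:epochs} and~\ref{lem:good} then hold together with probability at
least $1-2\delta$.

\medskip\noindent\textbf{Bias term.}
By the upper bound on $\Delta_h^k$ and Lemma~\ref{lem:epochs},
\[
  {\rm Bias}\le HK\epsilon+4H\gamma\sum_{k,h}\E_{\mu_h^k}u_h^k
  \le HK\epsilon+O(\gamma dH^2L).
\]

\noindent\textbf{OMD term.}
For fixed $h$ and $s$, the distributions $\pi_h^k(\cdot|s)$ are the exponential weights
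(online mirror descent) iterates for the losses $\tQ_h^k(s,\cdot)$, which are bounded by
$4H$. By Lemma~\ref{lem:hedge}, for every $a$,
\[
  \sum_k\big(\tV_h^k(s)-\tQ_h^k(s,a)\big)
  \le\frac{\log A}{\eta}+8\eta H^2K=9H\sqrt{K\log A}.
\]
Since $\mu_h^\star$ does not depend on $k$, we get ${\rm OMD}\le9H^2\sqrt{K\log A}$.

\medskip\noindent\textbf{Optimism term.}
This is at most $HK\epsilon$, because $\Delta_h^k\ge-\epsilon$.

\medskip\noindent\textbf{Concluding the proof.}
Adding the three bounds,
\[
  \Reg\le2HK\epsilon+O(\gamma dH^2L)+9H^2\sqrt{K\log A}
  =O\big(d^2H^{5/2}L^2\sqrt K+H^2\sqrt{K\log A}\big).\qedhere
\]
\end{proof}

\appendix

\section{The Original Algorithm}\label{app:original}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It treats the
algorithm of \citet{sherman2024} under their hypotheses $K\ge H^5d^4L^8$, $H\ge3$ and
$\log A\le K$. Their parameters are $\eta$ as above,
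\[
  \beta_0=2c_\beta d^{3/2}HL,\qquad \ecov=H^{3/2}d^2L^4/\sqrt K,
\]
where $c_\beta$ is a large absolute constant.

\paragraph{The warmup.}
For $h=H,\dots,1$, in this order, the algorithm makes a separate run of
\textsc{CoverTraj} \citep{wagenmaker2022} for step $h$, with tolerance
$\tau=1/(2\beta_0H)$, $m=\lceil\log_2(1/\ecov)\rceil$ levels and confidence $\delta/H$.
These runs choose their policies without looking at the losses. The step-$h$ samples of
run $h$ are kept. Let $\Lambda_{0,h}$ be their Gram matrix plus $I$, and let
\[
  \cZ_h:=\big\{s:\ \max_a\|\phi(s,a)\|_{\Lambda_{0,h}^{-1}}\le\tau\big\}.
\]
We use the following guarantee of this subroutine
\citep[Theorem~3 of the arXiv version]{wagenmaker2022}. With probability at least
$1-\delta/H$, under every policy the event
$\|\phi(s_h,a_h)\|_{\Lambda_{0,h}^{-1}}>\tau$ has probability at most $2^{-m}$. As in
\citet{sherman2024}, apply this to the policy that follows $\pi$ and then takes the most
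uncertain action at step $h$. With probability at least $1-\delta$, this gives
\begin{equation}\label{eq:cover}
  \Pr\nolimits_\pi(s_h\notin\cZ_h)\le\ecov\qquad\text{for all $\pi$ and $h$.}
\end{equation}

\paragraph{The remaining episodes.}
After the warmup, the algorithm proceeds as Algorithm~\ref{alg:main}, starting a new
epoch with the uniform policy. The step-$h$ regression uses the kept samples and all
samples collected after the warmup. The action-value estimate is replaced by
\[
  \tQ_h^k=\mathbf 1\{s\in\cZ_h\}
  \Big(\phi^\top w_h^k[\tV_{h+1}^k]-\beta_0\sqrt{u_h^k}\Big),
\]
and the policy update uses this expression without the indicator.

\begin{proposition}
With probability at least $1-3\delta$, the regret of the original algorithm over the
episodes after the warmup is $O(d^2H^{7/2}L^4\sqrt{K\log A})$.
\end{proposition}

\begin{proof}
Take $A\ge2$, and let $k$ range over the episodes after the warmup. The proofs of
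Lemmas~\ref{lem:epochs} and~\ref{lem:conc} apply unchanged to these datasets. So does the
proof of Lemma~\ref{lem:decomp} with
$\Delta_h^k:=\ell_h^k+P_h\tV_{h+1}^k-\tQ_h^k$, since the constant $2$ cancels there.

Put $\cZ_{H+1}:=\emptyset$. Let $\cF_h$ consist of the functions
\[
  \mathbf 1\{s\in\cZ_h\}\Big(\phi^\top v+\sum_{j=1}^Jc_j\|N_j\phi\|\Big),
\]
where the entries of $v$, $c_j$ and the $d\times d$ matrices $N_j$ have absolute value at
most $B':=B+\beta_0K$. This class is $(d+J(d^2+1),\,3JdB')$-Lipschitz. Its radius in
Lemma~\ref{lem:conc} is $O(d^{3/2}H\sqrt{L(L+\log c_\beta)})$, which is at most
$\beta_0$ for large $c_\beta$. The set $\cZ_{h+1}$ is fixed before any sample of the
step-$h$ regression is drawn. We may therefore apply Lemma~\ref{lem:conc} at step $h$ to
$\cF_{h+1}$, conditionally on the history before run $h$. Assume its conclusion for all
$h$, the event of Lemma~\ref{lem:epochs}, and \eqref{eq:cover}.

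Suppose that for all $k$ we have $\tV_{h+1}^k\in\cV(\cF_{h+1})$ and
$|\tV_{h+1}^k|\le2(H-h)$, as is the case for $h=H$. Since
$\Lambda_{0,h}\preceq\hL_{k,h}\preceq\Lambda_{k,h}$,
\begin{equation}\label{eq:origres}
  0\le\Delta_h^k\le2\beta_0\sqrt{u_h^k}\le1\ \text{ on }\cZ_h,
  \qquad
  \tQ_h^k=0\ \text{ and }\ |\Delta_h^k|\le2H\ \text{ off }\cZ_h .
\end{equation}
Hence $|\tQ_h^k|\le2(H-h+1)$. Grouping by epochs, with $N_j$ the inverse square root of
the epoch's matrix, shows that $\tQ_h^k$ and $f=-\eta\sum_{i<k}\tQ_h^i$ lie in $\cF_h$.
As $\pi_h^k=\pi_f$ on $\cZ_h$ and $\tQ_h^k=0$ elsewhere, we get
$\tV_h^k\in\cV(\cF_h)$. By induction, \eqref{eq:origres} holds for every $h$.

The OMD term is at most $9H^2\sqrt{K\log A}$ as before, because states outside $\cZ_h$
contribute zero. By \eqref{eq:cover}, \eqref{eq:origres} and Cauchy--Schwarz, the other two
terms add up to at most
\[
  4H^2K\ecov+2\beta_0\Big(HK\sum_{k,h}\E_{\mu_h^k}u_h^k\Big)^{1/2}
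  =O\big(d^2H^{7/2}L^4\sqrt K\big).\qedhere
\]
\end{proof}

A warmup of $K_0$ episodes adds at most $2HK_0$ to the regret. The next example shows
that its cost cannot be absorbed into \eqref{eq:target}.

\begin{proposition}
Let $d=4$, $A=2$, $\delta=0.01$ and $K=H^8$, so that $L=\Theta(\log H)$. For every large
$H$ there is a linear MDP with fixed losses on which the original algorithm has regret
$\Omega(H^{9/2}\sqrt K/L^2)$ with probability at least $0.4$.
\end{proposition}

\begin{proof}
Take two states $s_1,s'$, two actions, and one-hot features. Every nonterminal transition
leads to $s'$ with probability $2\ecov$ and to $s_1$ otherwise. The two actions always have
losses $\zeta$ and $-\zeta$, where $\zeta\in\{-1,1\}$. For large $H$ we have $2\ecov\le1$,
and the hypotheses on $K$ hold.

Call an episode of run $h$ a \emph{hit} if its state at step $h$ is $s'$. On the event
\eqref{eq:cover}, we have $s'\in\cZ_h$ for all $h\ge2$. This requires at least
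$n:=(H-1)(\tau^{-2}-1)=\Theta(H^5L^2)$ hits in total. Each episode is a hit with conditional
probability at most $2\ecov$. Let
\[
  K_1:=\big\lfloor n/(20\ecov)\big\rfloor=\Theta\big(H^{7/2}\sqrt K/L^2\big),
\]
which is at most $K$ for large $H$. By Markov's inequality, the first $K_1$ episodes contain
$n$ or more hits with probability at most $0.1$. So the warmup lasts at least $K_1$ episodes
with probability at least $0.89$.

The warmup policies have the same law for both values of $\zeta$. For any policy, the
one-episode regrets under $\zeta=1$ and $\zeta=-1$ are nonnegative and add up to $2H$. Hence,
for one of the two values, the regret is at least $HK_1$ with probability at least $0.44$.
\end{proof}

\section{Auxiliary Lemmas}

These are the two cited results used in the proof of Theorem~\ref{thm:main}.

\begin{lemma}[\citealp{abbasi2011}, Theorem 1]\label{lem:selfnorm}
Let $(\cG_i)$ be a filtration. Let $\phi_i\in\R^d$ be $\cG_{i-1}$-measurable, and let
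$\xi_i\in\R$ be $\cG_i$-measurable with
$\E[e^{\lambda\xi_i}\mid\cG_{i-1}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$. Put
$\Lambda_n=I+\sum_{i\le n}\phi_i\phi_i^\top$. For any $\delta'>0$, with probability at least
$1-\delta'$, for all $n\ge0$,
\[
  \Big\|\sum_{i\le n}\phi_i\xi_i\Big\|_{\Lambda_n^{-1}}^2
  \le\sigma^2\big(\log\det\Lambda_n+2\log(1/\delta')\big).
\]
\end{lemma}

\begin{lemma}[\citealp{cbl2006}, Theorem 2.2, rescaled]\label{lem:hedge}
Let $q_1,\dots,q_n\in[-C,C]^A$ be arbitrary, let $\eta>0$, and let
$p_k(a)\propto\exp(-\eta\sum_{i<k}q_i(a))$. For every action $a$,
\[
  \sum_{k=1}^n\big(\langle p_k,q_k\rangle-q_k(a)\big)
  \le\frac{\log A}{\eta}+\frac{\eta nC^2}{2}.
\]
\end{lemma}

\end{document}
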